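# Proportional Link Linkage Clustering of Random Dissimilarities: Cluster Sizes, Balance, and Levels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We analyze the proportional link linkage (U-PLL) methods, among them minimedian and complete linkage, when all rankings of the dissimilarities among $n$ objects are equally likely. For every fixed $0<U\le1$, with high probability every cluster of the $k$-cluster partition has size within a constant factor of $n/k$. This requires only $k\to\infty$ if $U=1$, and $k$ above a power of $\log n$ if $U<1$. Sharper results hold at levels leaving on the order of $m$ clusters, where $m\to\infty$, $m=o(n)$ and, if $U<1$, $\log m/(\log\log n)^2\to\infty$. There we determine typical cluster sizes to within a factor of two, and show that the merges are asymptotically perfectly balanced if and only if $U>1/2$. In that case typical sizes are close to powers of two, and the levels form an explicit staircase. By contrast, integer link linkage with fixed $K\ge2$ reaches its highest level, with high probability, while all clusters have fewer than $\sqrt n$ objects.

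**Keywords:** Complete linkage; Dendrogram balance; Monotone invariance; Random graph hypothesis; Reversals; Space distortion.

## 1. Introduction

Since Lance and Williams (1967) described clustering methods as contracting or dilating space, it has been understood that a dendrogram owes its shape partly to the data and partly to the method. The method's contribution can be isolated by giving it data with no structure. Sneath (1966) compared methods on randomly spaced points, and Hubert and Schultz (1975) studied distortion through the number and kind of clusters that a method forms.

The methods considered here begin with $n$ singleton clusters and repeatedly merge the two least dissimilar clusters. The $i$-th merge produces a partition $P_i$, whose *level* $\alpha_i$ is the dissimilarity of the merged clusters. Sneath (1966) proposed measuring the dissimilarity between clusters of sizes $a$ and $b$ by the $J$-th smallest of the $ab$ dissimilarities between their members. *Proportional link linkage* (U-PLL) takes $J=\lceil Uab\rceil$, where $0<U\le1$. It includes minimedian linkage ($U=1/2$) and complete linkage ($U=1$). *Integer link linkage* (K-ILL) takes $J=\min\{K,ab\}$ and includes single linkage ($K=1$).

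Day and Edelsbrunner (1985) proved that U-PLL never produces a *reversal* ($\alpha_i>\alpha_j$ with $i<j$), whereas K-ILL can do so for every $K\ge2$. They classified U-PLL as space contracting for $U\le1/2$ and space dilating for $U\ge1/2$, and they called for quantitative comparisons with other monotone invariant methods. Their classification compares an intercluster dissimilarity with a median. It leaves open what the resulting hierarchies look like.

For ordinal data, the standard model of no structure is the *random graph hypothesis*: all rankings of the $\binom n2$ dissimilarities are equally likely (Ling 1973; Jain and Dubes 1988; Bock 1996). Single linkage is then described by the theory of Erdős and Rényi (1960). It chains: by the time $o(n)$ clusters remain, one of them contains almost every object. Complete linkage has been assessed under this hypothesis by simulation (Hubert 1974; Baker and Hubert 1976). Results on cliques in random graphs (see Matula 1977) bound its cluster sizes from above, but do not say which cliques it finds. More recent work treats recovery of planted hierarchies (Ghoshdastidar, Perrot, and von Luxburg 2019), parallel single linkage on random inputs (Sumengen et al. 2021), and reversals of linkages based on order statistics (Gagolewski et al. 2023). We know of no published asymptotic description of a U-PLL hierarchy under the random graph hypothesis.

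We give such a description for every fixed $U$.

1. *No U-PLL method chains.* All clusters of the $k$-cluster partition have sizes of order $n/k$, however small $U$ is. For complete linkage $k$ need only be large; for $U<1$ it must exceed a power of $\log n$ (Theorem 1).
2. *The level determines the sizes.* Almost all objects lie in clusters of sizes between about $s$ and $2s$, where $s$ is an explicit function of the level (Theorem 2).
3. *Perfect balance has a threshold at $U=1/2$.* The imbalance per object is bounded for every $U$, and it tends to zero exactly when $U>1/2$. Typical cluster sizes are then close to powers of two, and the merges occur in separated waves whose levels we compute (Theorems 3 and 4).
4. *Avalanches of reversals are typical of K-ILL.* For fixed $K\ge2$, every cluster of at least $2\sqrt n$ objects is formed by a reversal (Theorem 5).

These statements hold in probability as $n\to\infty$. The second and third concern the range of levels specified in the abstract.

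## 2. The Agglomeration Process on Random Dissimilarities

By monotone invariance we may take the dissimilarities $d_{xy}$, $x<y$, to be independent and uniform on $(0,1)$. Through Section 4, $U$ is fixed, and $C$ and $c$ denote positive constants that depend only on $U$ and may change from line to line. Logarithms are natural unless marked. "With high probability" (whp) means with probability tending to one as $n\to\infty$. Clusters $A,B,A',\dots$ have sizes $a,b,a',\dots$.

Two clusters that occur together in some $P_i$ form a *pair* $R=\{A,B\}$. We identify $R$ with its set of $|R|=ab$ matrix entries. Write $\delta(R)$ for its dissimilarity and $X_q(R)$ for the number of its entries that are at most $q$. Then
$$\delta(R)\le q\quad\text{if and only if}\quad X_q(R)\ge U|R|. \tag{1}$$
Thus if two disjoint sets of entries have $\delta>q$, so does their union. This is Day and Edelsbrunner's argument against reversals. Almost surely the levels increase strictly from $\alpha_0=0$.

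For $0<q<u\le1$ put
$$I_u(q)=u\log\frac uq+(1-u)\log\frac{1-u}{1-q},$$
omitting the second term if $u=1$, and write $I=I_U$. For $0<s<n$, define $m$ and the level $q(s)<U$ by
$$m=n/s,\qquad s^2\,I(q(s))=\log m. \tag{2}$$
The map $s\mapsto q(s)$ is an increasing bijection from $(0,n)$ to $(0,U)$. We call $s$ the *scale* of the level $q(s)$, and write $P[s]$ for the partition after all merges at scales at most $s$.

To explain (2), recall that $N$ independent entries have $\delta\le q$ with probability at most $e^{-NI(q)}$ (Hoeffding 1963). So $q(s)$ is roughly the level at which a cluster of size $s$ should find a partner among $m$ others. The difficulty is that the entries of a pair are not independent, since they are conditioned on the failure of all its subclusters to merge earlier. We first describe this conditioning exactly.

A pair $R$ *ends* at the level $\lambda(R)$ of the merge that first uses one of its two clusters. When $A'$ and $A''$ merge, each new pair $\{A'\cup A'',B\}$ is the union of its *parents* $\{A',B\}$ and $\{A'',B\}$. Define a law $\nu_R$ for the entries of $R$ recursively, writing $\nu_R^p$ for $\nu_R$ conditioned on $\delta(R)>p$. For two singletons, $\nu_R$ is uniform. If $R$ has parents $R'$ and $R''$, then
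$$\nu_R=\nu_{R'}^{\lambda(R')}\otimes\nu_{R''}^{\lambda(R'')}.$$
Let $H_i$ record the first $i$ merged pairs and their levels.

**Lemma 1** *Given $H_i$, the pairs of $P_i$ are independent, and $R$ has law $\nu_R^{\alpha_i}$. Under $\nu_R$ or $\nu_R^p$, a bounded decreasing function of the entries has mean no greater than under the uniform law.*

*Proof* The first claim holds for $i=0$. If it holds for $i$, then given $H_i$ the values $\delta(R)$ are independent and continuously distributed. Learning which pair attains their minimum $\alpha_{i+1}$, and its value, tells us about each other pair only that $\delta(R)>\alpha_{i+1}$. These pairs therefore remain independent, with laws $\nu_R^{\alpha_{i+1}}$. A new pair has law $\nu_R$, which equals $\nu_R^{\alpha_{i+1}}$ by (1).

Each law in the second claim is a product measure conditioned on an increasing event. The claim follows from Harris's inequality (1960), by which an increasing and a decreasing function of independent variables are nonpositively correlated. ●

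The next lemma says that large clusters rarely merge early. Its proof uses the classical likelihood ratio supermartingale.

**Lemma 2** *Let $0<q<u\le1$ and $N>0$. The expected number of merged pairs $R$ with $|R|\ge N$ and $X_q(R)\ge u|R|$ is at most $(n^2/N)e^{-NI_u(q)}$. In particular, for $\rho\ge1$,*
$$\mathrm E\,\#\{\text{merges at scales}\le s\text{ with }ab\ge\rho s^2\}\le m^{2-\rho}. \tag{3}$$

*Proof* With $0^0=1$, put
$$\Lambda(R)=\Big(\frac uq\Big)^{X_q(R)}\Big(\frac{1-u}{1-q}\Big)^{|R|-X_q(R)}.$$
This function is decreasing in the entries, is multiplicative over disjoint unions, and has mean one under the uniform law. It is at least $e^{|R|I_u(q)}$ when $X_q(R)\ge u|R|$.

Fix objects $x\ne y$. Let $R_i$ be the pair of $P_i$ containing the entry $d_{xy}$ or, once $x$ and $y$ are together, the pair whose merge joined them. If $R_{i+1}\ne R_i$, then $R_{i+1}$ has parents $R_i$ and some $R'$. Given $H_{i+1}$, Lemma 1 shows that these parents are independent and that $\Lambda(R')$ has mean at most one. Hence $\mathrm E\Lambda(R_{i+1})\le \mathrm E\Lambda(R_i)$, and $\mathrm E\Lambda(R_{n-1})\le1$.

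By Markov's inequality, $x$ and $y$ are joined by a merge of the stated kind with probability at most $e^{-NI_u(q)}$. Each such merge accounts for at least $N$ choices of $\{x,y\}$. For (3), take $u=U$, $q=q(s)$, and $N=\rho s^2$. ●

Put $\varphi(R)=\nu_R(\delta(R)\le\lambda(R))$, and define the *total hazard* of a cluster $A$ by
$$h(A)=\sum_R-\log(1-\varphi(R))\ \ge\ \sum_R\varphi(R),$$
where the sums run over all pairs that ever have $A$ as one of their two clusters. The following is an instance of a standard fact about cumulative hazards (see Norros 1986).

**Lemma 3** *Given the history up to the formation of $A$, the probability that $h(A)\ge y$ is at most $e^{-y}$.*

*Proof* The function $g_R(p)=-\log\nu_R(\delta(R)>p)$ is continuous and vanishes at the level where $R$ appears. Condition on $H_i$, with $A\in P_i$, and put $g(p)=\sum_R(g_R(p)-g_R(\alpha_i))$, summing over the current pairs of $A$. Then $h(A)$ is the sum of the increments $g(\alpha_{i+1})$ over the steps at which $A$ is present. We show, by backward induction on $i$, that the increments from step $i$ onward total at least $y>0$ with conditional probability at most $e^{-y}$. This is trivial for $i=n-1$.

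Let $\xi$ be the least dissimilarity of a current pair of $A$, and $\xi'$ the least among the other pairs. By Lemma 1, $\Pr(\xi>p)=e^{-g(p)}$, so $g(\xi)$ is exponential with mean one, independently of the other pairs. Condition also on $\xi'$ and the pair attaining it. Put $z=g(\xi')$, or $z=\infty$ if there is no other pair.

If $z\ge y$, the total can reach $y$ only if $g(\xi)\ge y$, which has probability $e^{-y}$. If $z<y$, then $A$ must survive the step, which has probability $e^{-z}$ and determines $H_{i+1}$. The later increments must then total at least $y-z$, which by induction has probability at most $e^{-(y-z)}$. ●

Finally, let $Y$ be binomial with parameters $N$ and $q<U$, let $J=\lceil UN\rceil$, and put $G_N(q)=\mathrm E\max\{Y-J+1,0\}$.

**Lemma 4** *Always $G_N(q)\ge q^J$. If $U=1$, then $G_N(q)=e^{-NI(q)}$. If $U<1$, then*
$$G_N(q)\ge \frac{c\sqrt N\,e^{-(N+1/U)I(q)}}{(1+NI(q))^2}.$$

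*Proof* The first two claims are immediate. Let $U<1$, write $I=I(q)$, and put $\theta=\log\frac{U(1-q)}{q(1-U)}>0$. The definitions give $\theta\le I/U+C$. Since $\theta^2/I$ is bounded as $q\to U$, also $\theta^2\le C(I+I^2)$.

If $Y'$ is binomial with parameters $N$ and $U$, then
$$\Pr(Y=j)=\Pr(Y'=j)\,e^{-NI-\theta(j-UN)}.$$
By Stirling's formula there is $c_1>0$ such that $\Pr(Y'=J+i-1)\ge c/\sqrt N$ for $1\le i\le1+c_1\sqrt N$. Keep only the terms of $G_N$ with $i\le w=1+\lfloor\min\{c_1\sqrt N,1/\theta\}\rfloor$. Since $J+i-1-UN<w$ and $\theta w\le\theta+1$,
$$G_N(q)\ge \frac{c\,w^2}{\sqrt N}\,e^{-NI-\theta}\ge\frac{c\sqrt N\,e^{-NI-\theta}}{1+N\theta^2}.$$
Now apply the two bounds on $\theta$. ●

## 3. Cluster Sizes in U-PLL Hierarchies

Put $\Gamma=\max\{256,4/U\}$ and $\gamma=2\Gamma$. Let $\ell=\ell(m)$ equal $\log m$ if $U=1$, and $\log 2n$ if $U<1$. We follow the hierarchy up to scale $n/\mu$, where the cutoff $\mu\le n$ is *admissible*: it exceeds a sufficiently large constant, and $\ell(m)^{400}\le m$ for all $m\ge\mu$. For $U=1$, every large $\mu\le n$ is admissible.

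Let $r(A)$ be the number of clusters in the first partition containing $A$. Let $\mathcal E$ be the event that both of the following hold.

- (E1) No merge has scale at most $1/2$, and each merge at a scale $s\le n/\mu$ has $ab<16s^2$.
- (E2) Every cluster satisfies $h(A)\le3\log\max\{r(A),\mu\}$.

Apply (3) with $\rho=4$ to $s=1/2,1,2,4,\dots$ up to $2n/\mu$. This shows that (E1) fails with probability at most $C/\mu^2$. By Lemma 3, (E2) fails with probability at most $n\cdot n^{-3}+\sum_r\max\{r,\mu\}^{-3}$. Hence
$$\Pr(\mathcal E)\ge1-C/\mu^2. \tag{4}$$

The central step is the next lemma. If a cluster has failed to merge despite having many likely partners, its conditional law has a large deficit of small entries. But this deficit can arise only from the hazards that its subclusters have survived, and (E2) limits those.

**Lemma 5** *Suppose that $\mathcal E$ holds, that $t\le n/\mu$, and that for all $s\le t$ every cluster of $P[s]$ has at least $s/\gamma$ objects. Then the two parts of each merge at a scale at most $t$ have sizes within a constant factor of each other. Moreover, for $1/2\le s\le t$, every $A\in P[s]$ satisfies $a\le32\gamma s$ and*
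$$\sum_{B}m^{-(ab+1/U)/s^2}\le C\ell^5,\qquad \sum_B q(s)^{\lceil Uab\rceil}\le Ca\log^3n, \tag{5}$$
*where $B$ runs over the other clusters of $P[s]$.*

*Proof* A cluster present just before scale $\sigma\le t$ has at least $\sigma/\gamma$ objects, by taking a limit in the hypothesis. By (E1), each part of a merge at scale $\sigma$ therefore has at most $16\gamma\sigma$ objects. So for $1/2\le\sigma\le t$, all clusters present at or just before scale $\sigma$ have sizes in $[\sigma/\gamma,32\gamma\sigma]$. In particular, each such merge multiplies the size of either part by at least $1+c$.

Fix $s$, $q=q(s)$, and $A\in P[s]$. For the current pairs $\{A,B\}$, replace $\lambda$ by $q$; this can only decrease $\varphi$. The *ancestors* of a pair are itself, its parents, their parents, and so on. For each ancestor $R$ of a current pair $\{A,B\}$, define the *deficit*
$$\beta(R)=q|R|-\int X_q(R)\,d\nu_R^{\lambda(R)}.$$

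We first bound the deficit of a current pair $R$ from below. Under $\nu_R^q$ we have $X_q(R)=\min\{X_q(R),J-1\}$. The right side is a decreasing function of the entries, with uniform mean $q|R|-G_{|R|}(q)$. Lemma 1 gives
$$\beta(\{A,B\})\ge G_{ab}(q). \tag{6}$$

For an upper bound, let $R$ have parents $R'$ and $R''$. Under $\nu_R$, the mean of $X_q(R)-q|R|$ is $-\beta(R')-\beta(R'')$. Splitting this mean according to whether $\delta(R)\le\lambda(R)$ gives
$$(1-\varphi(R))\beta(R)=\beta(R')+\beta(R'')+\int_{\delta(R)\le\lambda(R)}(X_q(R)-q|R|)\,d\nu_R .$$
For two singletons the same identity holds without the parent terms. Put $v(N)=(1-q)N$ if $U=1$, and $v(N)=2\sqrt{N\log n}$ if $U<1$. In the first case the integrand never exceeds $v(|R|)$. In the second it does so with probability at most $n^{-8}$, by Lemma 1 and Hoeffding's bound $\Pr(Y-qN>v)\le e^{-2v^2/N}$. Thus
$$(1-\varphi(R))\beta(R)\le\beta(R')+\beta(R'')+\varphi(R)v(|R|)+n^{-6}. \tag{7}$$

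If $\lambda(R)$ has scale $\sigma$, then $\sigma^2/\gamma^2\le|R|\le C\sigma^2$. Lemma 1 gives
$$\varphi(R)\le e^{-|R|I(\lambda(R))}\le(n/\sigma)^{-1/\gamma^2}.$$
Along a chain of successive parents, $|R|$ changes by a factor of at least $1+c$ at each step. So at most $C$ members of the chain have $\sigma$ in any one interval $(s2^{-i-1},s2^{-i}]$. The sum of $\varphi$ along the chain is therefore at most $Cm^{-1/\gamma^2}$, which is at most $1/2$ because $m\ge\mu$. Consequently the product of the factors $1-\varphi$ along any chain is at least $1/2$.

Iterate (7) and sum over $B$. Different $B$ give different ancestors, and there are fewer than $n^2$ pairs altogether. Each ancestor has the form $\{A',B'\}$, where $A'\subseteq A$ and $b'\le Ca'$. Hence
$$\sum_B\beta(\{A,B\})\le1+C\sum_{A'\subseteq A}h(A')\,v(a'^2),$$
the sum being over clusters of the hierarchy. The size bounds give $r(A')\le Cn/a'$ and $\mu\le m\le Cn/a'$, so (E2) gives $h(A')\le3\log(Cn/a')$. Distributing each term equally among the members of $A'$ and using (6), we obtain
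$$\sum_BG_{ab}(q)\le1+C\sum_{x\in A}\ \sum_{A':\,x\in A'\subseteq A}\frac{v(a'^2)}{a'}\log\frac{Cn}{a'}. \tag{8}$$

The sizes in the inner sum grow at least geometrically. If $U<1$, that sum has at most $C\log n$ terms, and the right side of (8) is at most $Ca(\log n)^{5/2}$. If $U=1$, the inner sum is at most $C(1-q)a\log m$. Since then $1-q\le I(q)=s^{-2}\log m$, the right side of (8) is at most $C\log^2m$. Both inequalities in (5) now follow from Lemma 4, because $\sqrt{ab}\ge ca$ and $abI(q)\le C\log m$. ●

Applying the first inequality in (5) to any cluster of size at most $x$ yields
$$\#\{A\in P[s]:a\le x\}\le C\ell^5m^{(x^2+1/U)/s^2}. \tag{9}$$
No merge increases the number of clusters of size at most $x$, and every merge involving one decreases it. So (9) also bounds the number of merges after scale $s$ whose smaller part has size at most $x$.

We now show that the hypothesis of Lemma 5 propagates from one scale to the next.

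**Lemma 6** *On $\mathcal E$, for every $s\le n/\mu$, each cluster of $P[s]$ has at least $s/\Gamma$ objects. Thus the conclusions of Lemma 5, and (9), hold with $t=n/\mu$.*

*Proof* The claim is trivial for $s\le\Gamma$. Suppose it holds for all $s\le t$, where $t\ge\Gamma$. Since clusters only grow, the hypothesis of Lemma 5 holds up to $t'=\min\{2t,n/\mu\}$. It suffices to prove the claim for $t<s\le t'$.

Call a cluster of $P[s]$ *large* if it has more than $128s$ objects. Suppose a large cluster was formed at scale $\sigma\le s$ from parts of sizes $a\le b$. Then $b>64s$, so (E1) gives $a<\sigma/4$ and $\sigma^2>4s$. Lemma 5 gives $\sigma>4s/\gamma$. If $x$ is the power of two with $x<\sigma\le2x$, it follows that
$$a<x/2,\qquad x^2>4/U,\qquad 2s/\gamma<x<s.$$
By (9) at scale $x$, at most $C\ell(n/x)^5(n/x)^{1/2}$ later merges have a part of size at most $x/2$. There are at most $C$ possible values of $x$, each with $n/x\le Cm$. So there are at most $C\ell^5\sqrt m$ large clusters. Each has at most $32\gamma s$ objects, and by admissibility they contain at most $n/2$ objects in all.

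At least $m/256$ clusters of $P[s]$ are therefore not large. For any $A\in P[s]$, (5) now gives
$$(m/256-1)\,m^{-128a/s-1/4}\le C\ell^5.$$
If $a<s/256$, the left side exceeds $m^{1/4}/512$, contrary to admissibility. Hence $a\ge s/\Gamma$. ●

**Theorem 1** *For each fixed $0<U\le1$ there is a constant $C$ with the following property. Let $C\le k\le n$, and if $U<1$ let also $k\ge(\log n)^C$. Under the random graph hypothesis, with probability at least $1-C/k^2$, every cluster of every U-PLL partition with $r\ge k$ clusters has between $n/(Cr)$ and $Cn/r$ objects.*

*Proof* The cutoff $\mu=k/(2\Gamma)$ is admissible. On $\mathcal E$, the partition $P[n/\mu]$ has at most $\Gamma\mu<k$ clusters. So a partition with $r\ge k$ clusters is $P[s]$ for some $1/2\le s\le n/\mu$. All its cluster sizes lie in $[s/\Gamma,64\Gamma s]$, and so does their mean $n/r$. Apply (4). ●

For complete linkage, Theorem 1 reaches the root: for any large fixed $k$, both parts of the final merge have at least $n/(Ck)$ objects with probability at least $1-C/k^2$. The height of the dendrogram is also controlled. On $\mathcal E$, an object takes part in at most $C\log n$ merges up to scale $n/\mu$, and fewer than $\Gamma\mu$ merges follow. So whp the height is $O(\log n)$ for $U=1$ (take $\mu=\log n$), and at most a power of $\log n$ for $U<1$.

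## 4. Balance and Levels of U-PLL Hierarchies

The same estimates show that most merges of large clusters join parts of almost equal size, much as in Huffman's construction (1952), which always merges the two smallest. In this section the parts of a merge have sizes $a\le b$.

**Lemma 7** *Let $t\ge1$, $m=n/t\ge4\mu$, and $1/(Ut^2)\le\eta\le1/10$. If $Z$ counts the merges with $t<a\le2t$ and $b\ge(1+10\eta)a$, then*
$$\mathrm E(Z\,1_{\mathcal E})\le C\eta^{-1}\ell^5m^{1-\eta/2}.$$

*Proof* Cover $(t,2t]$ by at most $C/\eta$ intervals $(x,(1+\eta)x]$ with $t\le x<2t$. Consider the counted merges with $a$ in one such interval, and put $\sigma=(1+2\eta)x\le n/\mu$.

Those at scales at most $\sigma$ have $ab\ge(1+10\eta)x^2\ge(1+3\eta)\sigma^2$. By (3), their expected number is at most $m^{1-3\eta}$. For the others, note that
$$\frac{(1+\eta)^2x^2+1/U}{\sigma^2}\le\frac{1+3\eta+\eta^2}{(1+2\eta)^2}\le1-\frac\eta2 .$$
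By (9), their number on $\mathcal E$ is at most $C\ell^5m^{1-\eta/2}$. ●

For the rest of the section, $s=s(n)$ and $m=n/s$ satisfy
$$s\to\infty,\qquad m\to\infty,\qquad\text{and, if }U<1,\quad \frac{\log m}{(\log\log n)^2}\to\infty. \tag{10}$$
We take $\mu=m/16$. This cutoff is admissible for large $n$, the event $\mathcal E$ holds whp, and $\ell=m^{o(1)}$. On $\mathcal E$, each merge at a scale at most $s$ has $a<4s$ and $b\le Ca$. The condition $n/t\ge4\mu$ of Lemma 7 holds for all $t\le4s$.

**Theorem 2** *Fix $0<U\le1$ and $0<\varepsilon<1$, and assume (10). Then whp all but $\varepsilon n$ objects lie in clusters of $P[s]$ with sizes between $(1-\varepsilon)s$ and $(2+\varepsilon)s$.*

*Proof* On $\mathcal E$ every cluster has at most $Cs$ objects. It therefore suffices to show that the expected number of exceptional clusters on $\mathcal E$ is $o(m)$. By (9), the number of size at most $(1-\varepsilon)s$ is at most $m^{(1-\varepsilon)^2+o(1)}$.

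Consider the merge that formed a cluster of size greater than $(2+\varepsilon)s$. If $b<(1+\varepsilon/2)a$, then $a>(1+\varepsilon/5)s$, and (3) bounds the expected number of such merges by $o(m)$. Otherwise, since $cs\le a<4s$, the merge is counted in Lemma 7 with $\eta=\varepsilon/20$ for one of boundedly many values of $t$ of order $s$. These merges also have expected number $o(m)$. ●

For example, at a fixed level $q<U$ we have $s\sim\sqrt{\log n/I(q)}$. Complete linkage thus finds cliques of size only of order $\sqrt{\log n}$, although the graph of entries at most $q$ contains cliques of order $\log n$.

To measure balance, let $D(s)$ be the sum of $a+b$ over all merges at scales at most $s$. This is the total depth of the objects in the trees of the clusters of $P[s]$. Define the *imbalance*
$$W(s)=D(s)-\sum_{A\in P[s]}|A|\log_2|A|.$$
By telescoping, $W(s)$ is the sum over these merges of
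$$w(a,b)=a\log_2\frac{2a}{a+b}+b\log_2\frac{2b}{a+b}.$$
Each term is nonnegative and vanishes only if $a=b$. The inequality $\log z\le z-1$ gives $w(a,b)\le2(b-a)^2/(a+b)$.

**Theorem 3** *Fix $0<U\le1$ and assume (10). Then $W(s)/n$ is bounded in probability. It tends to zero in probability if and only if $U>1/2$.*

*Proof* Fix $t_0\ge\sqrt{20/U}$. For $t=2^it_0<4s$, $i\ge0$, let $W_t$ be the contribution of the merges with $t<a\le2t$. Put
$$m_t=n/t,\qquad \ell_t=\ell(m_t),\qquad \eta=\frac1{Ut^2}+\frac{20\log\ell_t}{\log m_t}.$$
Then $1/\ell_t\le\eta\le1/10$.

The minimal clusters of size greater than $t$ are disjoint, so fewer than $n/t$ merges have $a>t$. Those with $b<(1+10\eta)a$ therefore contribute at most $C\eta^2n$ to $W_t$. On $\mathcal E$ each of the others contributes at most $Ct$, and by Lemma 7 their expected number is at most $Cm_t\ell_t^{-4}\le Cm_t\eta^2$. Thus $\mathrm E(W_t1_{\mathcal E})\le C\eta^2n$. The numbers $\log m_t$ exceed $\log\mu$ and are spaced $\log 2$ apart, so
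$$\frac1n\sum_t\mathrm E(W_t1_{\mathcal E})\le \frac C{t_0^4}+\frac{C(\log\ell(\mu))^2}{\log\mu}=\frac C{t_0^4}+o(1). \tag{11}$$
On $\mathcal E$ the remaining merges have $a\le t_0$ and $b\le Ct_0$, and they contribute at most $Ct_0n$. This proves the first claim.

Now let $U>1/2$, and fix integers $a<b$. Put $J=\lceil Ua^2\rceil$ and $J'=\lceil Uab\rceil$. Then $J'\ge J+1$: for $a=1$ because $Ub>1$, and for $a\ge2$ because $Ua(b-a)>1$. Consider the level $q=n^{-1/(J+1/2)}$. Its scale tends to $\sqrt{(J+1/2)/U}$, and so lies between $1/2$ and $n/\mu$ for large $n$.

By Lemma 2 with $N=ab$ and $u=J'/(ab)$, the expected number of merges of sizes $a$ and $b$ at levels at most $q$ is $O(n^2q^{J'})=o(n)$. On $\mathcal E$, the second inequality in (5) shows that only $O(q^{-J}\log^3n)=o(n)$ clusters of size at most $a$ remain at level $q$. So only $o(n)$ such merges occur later. For fixed $t_0$ there are boundedly many choices of $a$ and $b$, and hence the merges with $a\le t_0$ contribute $o(n)$ in probability. Since $t_0$ in (11) can be arbitrarily large, $W(s)/n\to0$ in probability.

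Finally, let $U\le1/2$. The graph of entries at most $1/n$ whp has at least $cn$ components that are paths on three vertices (Erdős and Rényi 1960). Every cluster at level $1/n$ lies within a component of this graph. Since $J=1$ whenever $ab\le2$, each such path is a single cluster at that level, and it contributes $w(1,2)>0$. The level $1/n$ has bounded scale, so whp $W(s)\ge cn$. ●

Thus the value $1/2$ in Day and Edelsbrunner's classification marks a real change in the hierarchy, with minimedian linkage on the unbalanced side. In the range (10), however, space contraction adds only a bounded amount to the mean depth. Above the threshold, the vanishing imbalance forces the cluster sizes and levels into a discrete pattern.

**Theorem 4** *Fix $1/2<U\le1$. Assume (10), and suppose that $\log_2s$ stays bounded away from the integers.*

*(a) Let $j=\lceil\log_2s\rceil$. For every $\varepsilon>0$, whp all but $\varepsilon n$ objects lie in clusters of $P[s]$ with sizes between $(1-\varepsilon)2^j$ and $(1+\varepsilon)2^j$. The number of clusters of $P[s]$, divided by $n/2^j$, tends to one in probability.*

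*(b) If $s=n/k$ for an integer $k$, then the level $\alpha$ of the $k$-cluster partition is whp less than $U$, and*
$$\frac{4^{\lfloor\log_2(n/k)\rfloor}\,I(\alpha)}{\log k}\longrightarrow1\quad\text{in probability}.$$

*Proof* A binary tree with $a=2^i(1+y)$ leaves, where $0\le y<1$, has total leaf depth at least $a(i+2)-2^{i+1}$ (Knuth 1973, section 5.3.1). A cluster of this size therefore contributes at least $a\psi(y)$ to $W(s)$, where
$$\psi(y)=\frac{2y}{1+y}-\log_2(1+y).$$
The function $(1+y)\psi(y)$ is strictly concave and vanishes at $0$ and $1$. So $\psi$ has a positive minimum on $[\varepsilon,1-\varepsilon]$. By Theorem 3, whp all but $\varepsilon n$ objects lie in clusters whose sizes are within a factor $1+\varepsilon$ of a power of two. For small $\varepsilon$, the only power compatible with the range in Theorem 2 is $2^j$. On $\mathcal E$, the at most $2\varepsilon n$ exceptional objects form at most $2\varepsilon\Gamma m$ clusters. Since $\varepsilon$ is arbitrary, (a) follows.

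For (b), put $i=\lfloor\log_2(n/k)\rfloor$, and apply (a) at the scales $(1-\varepsilon)2^i$ and $(1+\varepsilon)2^i$. The numbers of clusters there are asymptotic to $n/2^i$ and $n/2^{i+1}$, so whp they lie on opposite sides of $k$. Hence the scale of $\alpha$, divided by $2^i$, tends to one in probability. Substitute in (2). ●

For complete linkage, part (b) reads $\alpha=k^{-(1+o(1))/4^i}$. Nearly all merges that reduce the number of clusters from $n/2^i$ to $n/2^{i+1}$ occur at asymptotically the same value of $I(\alpha)$. That value then falls by a factor of about four while the number of clusters changes by a vanishing fraction.

## 5. Reversals in K-ILL Hierarchies

Day and Edelsbrunner constructed a matrix on which 2-ILL produces an avalanche of reversals. We show that almost every ranking produces one. The argument that a growing cluster must pass through an improbable intermediate size is borrowed from bootstrap percolation (Aizenman and Lebowitz 1988).

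**Theorem 5** *Fix $K\ge2$. Under the random graph hypothesis, whp every cluster has fewer than $\sqrt n$ objects just before the K-ILL merge of highest level. That merge is then followed by more than $\sqrt n-2$ merges at lower levels, including all that form clusters of at least $2\sqrt n$ objects.*

*Proof* Constants now depend on $K$. Choose $\tau$ with $K/(2K-1)<\tau<(K+1)/(2K)$, put $p=n^{-\tau}$, and call an entry a *link* if it is at most $p$.

First we show that whp some level exceeds $p$. Suppose none does. Then every merged pair contains a link. A merge producing more than $K$ objects has $ab\ge K$, so its pair contains $K$ links. The formation of a cluster of size $t$ includes at least $t/K-1$ merges of this kind. The cluster therefore contains at least
$$t-1+(K-1)(t/K-1)=t(2K-1)/K-K$$
links. For fixed $t$, the expected number of $t$-sets with so many links is $O(n^{t-\tau t(2K-1)/K+\tau K})$. For a large constant $t_0$, this tends to zero for each $t\in[t_0,2t_0]$. But every hierarchy on at least $t_0$ objects has a cluster with size in this interval. So the supposition fails whp.

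Next we show that whp, for every set $A$ with $\sqrt n\le a<n$, some object outside $A$ has $K$ links into $A$. The outside objects have this property independently, each with probability at least $c\min\{1,ap\}^K$.

- If $a\le n/\log^2n$, then $(n-a)\,c\min\{1,ap\}^K\ge3a\log n$ for large $n$, because $na^{K-1}p^K\ge n^{(K+1)/2-\tau K}$. So some set of size $a$ fails with probability at most $n^an^{-3a}$.
- If $a>n/\log^2n$, then $ap\ge n^{1/5}$, and each outside object fails with probability at most $n^{-3}$. So some set of size $a$ fails with probability at most $n^{n-a}n^{-3(n-a)}$.

These bounds sum to $o(1)$. Thus whp, whenever a cluster has at least $\sqrt n$ objects, the next merge has level at most $p$ and is not the highest. The remaining assertions follow because the levels are almost surely distinct. ●

## 6. Conclusion

We determined how Sneath's two families distort ordinal data that contain no structure. Every fixed U-PLL method divides such data into clusters of comparable size, provided that the number of clusters is large and, for $U<1$, exceeds a power of $\log n$. Within the range (10), the methods with $U>1/2$ also produce nearly equal clusters at sharply separated levels. Neither equal cluster sizes nor gaps between levels are therefore evidence of structure by themselves. K-ILL with $K\ge2$ instead forms all of its large clusters by reversals.

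Our results are asymptotic, and their constants are far too large to replace simulation at practical sample sizes. They also do not cover dissimilarities with geometric dependence. For $U<1$ we have not described the last $(\log n)^C$ partitions, where the deficits accumulated in Lemma 5 may exceed the random fluctuations between clusters. It would be interesting to know whether the final merge of minimedian linkage joins clusters of comparable size. Two further problems are to find how quickly $U$ must tend to zero with $n$ for chaining to reappear, and to locate the exact level at which the K-ILL avalanche begins.

## References

AIZENMAN, M., and LEBOWITZ, J.L. (1988), "Metastability Effects in Bootstrap Percolation," *Journal of Physics A, 21,* 3801-3813.

BAKER, F.B., and HUBERT, L.J. (1976), "A Graph-Theoretic Approach to Goodness-of-Fit in Complete-Link Hierarchical Clustering," *Journal of the American Statistical Association, 71,* 870-878.

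BOCK, H.H. (1996), "Probabilistic Models in Cluster Analysis," *Computational Statistics and Data Analysis, 23,* 5-28.

DAY, W.H.E., and EDELSBRUNNER, H. (1985), "Investigation of Proportional Link Linkage Clustering Methods," *Journal of Classification, 2,* 239-254.

ERDŐS, P., and RÉNYI, A. (1960), "On the Evolution of Random Graphs," *Publications of the Mathematical Institute of the Hungarian Academy of Sciences, 5,* 17-61.

GAGOLEWSKI, M., CENA, A., JAMES, S., and BELIAKOV, G. (2023), "Hierarchical Clustering with OWA-based Linkages, the Lance-Williams Formula, and Dendrogram Inversions," *Fuzzy Sets and Systems, 473,* 108740.

GHOSHDASTIDAR, D., PERROT, M., and VON LUXBURG, U. (2019), "Foundations of Comparison-Based Hierarchical Clustering," *Advances in Neural Information Processing Systems, 32.*

HARRIS, T.E. (1960), "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proceedings of the Cambridge Philosophical Society, 56,* 13-20.

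HOEFFDING, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association, 58,* 13-30.

HUBERT, L. (1974), "Approximate Evaluation Techniques for the Single-Link and Complete-Link Hierarchical Clustering Procedures," *Journal of the American Statistical Association, 69,* 698-704.

HUBERT, L., and SCHULTZ, J. (1975), "Hierarchical Clustering and the Concept of Space Distortion," *British Journal of Mathematical and Statistical Psychology, 28,* 121-133.

HUFFMAN, D.A. (1952), "A Method for the Construction of Minimum-Redundancy Codes," *Proceedings of the IRE, 40,* 1098-1101.

JAIN, A.K., and DUBES, R.C. (1988), *Algorithms for Clustering Data,* Englewood Cliffs, New Jersey: Prentice Hall.

KNUTH, D.E. (1973), *The Art of Computer Programming, Volume 3: Sorting and Searching,* Reading, Massachusetts: Addison-Wesley.

LANCE, G.N., and WILLIAMS, W.T. (1967), "A General Theory of Classificatory Sorting Strategies. 1. Hierarchical Systems," *Computer Journal, 9,* 373-380.

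LING, R.F. (1973), "A Probability Theory of Cluster Analysis," *Journal of the American Statistical Association, 68,* 159-164.

MATULA, D.W. (1977), "Graph Theoretic Techniques for Cluster Analysis Algorithms," in *Classification and Clustering,* ed. J. van Ryzin, New York: Academic Press, 95-129.

NORROS, I. (1986), "A Compensator Representation of Multivariate Life Length Distributions, with Applications," *Scandinavian Journal of Statistics, 13,* 99-112.

SNEATH, P.H.A. (1966), "A Comparison of Different Clustering Methods as Applied to Randomly-spaced Points," *Classification Society Bulletin, 1,* 2-18.

SUMENGEN, B., RAJAGOPALAN, A., CITOVSKY, G., SIMCHA, D., BACHEM, O., MITRA, P., BLASIAK, S., LIANG, M., and KUMAR, S. (2021), "Scaling Hierarchical Agglomerative Clustering to Billion-sized Datasets," arXiv:2105.11653.
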